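# On the Dimension-Free Linear Convergence Rate of Methods for Lipschitz Equations without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Li [Pac. J. Optim., 14 (2018) 723–737] studied the Q-linear convergence of derivative-free methods for monotone Lipschitz equations with nonsingular generalized Jacobian, and raised the problem of removing monotonicity. We determine the price of doing so when the bounds may not depend on the dimension. Suppose that all Jacobians of the equation lie in a convex set of nonsingular matrices with condition number $\kappa$, and that one matrix of this set is known. We present a deterministic method, using only function values, which reduces the residual by a factor $\varepsilon$ in $e^{O(\kappa)}\log(1/\varepsilon)$ evaluations. It also converges locally under Clarke's nonsingularity condition, without semismoothness. We then prove that, for $\kappa\ge20$ and in sufficiently high dimension, every deterministic method needs $e^{\Omega(\kappa)}\log(1/\varepsilon)$ rounds, even if it evaluates very many Jacobians in each round. In contrast, a randomized method needs only $O(\kappa^4\log(1/\varepsilon))$ function and Jacobian evaluations in expectation.

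**Key words:** *nonsmooth equations; generalized Jacobian; linear convergence; oracle complexity; randomization*

**Mathematics Subject Classification:** *65H10, 90C56, 90C60*

## 1 Introduction

We are concerned with large systems of equations $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous but need not be differentiable. When $F$ is monotone, the projection technique of Solodov and Svaiter [18] leads to globally convergent methods, including the derivative-free methods of Li and Li [12]. When $F$ is strongly monotone with condition number $\kappa$, the extragradient method needs $O(\kappa\log(1/\varepsilon))$ evaluations in every dimension [21].

Zhou and Li [24] analyzed the local rate of the derivative-free methods when $F$ is monotone and every element of its generalized Jacobian at the solution is nonsingular. They closed with the problem of extending such methods to equations that are not monotone. Their nonsingularity condition alone makes the equation locally well posed, by Clarke's inverse function theorem [3]. However, the standard methods need more. The nonsmooth Newton method needs semismoothness [17], and Kummer [11] showed that it can fail otherwise. The chord method needs the Jacobians to be close to one fixed matrix. Dimension-free bounds under a nondegeneracy condition have recently been obtained for gradient mappings [19].

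In this paper, we assume only that the Jacobians lie in a convex set $\mathcal A$ of nonsingular matrices with condition number $\kappa$ (Assumption 2.1). We count the evaluations needed to reach $\|F(x)\|\le\varepsilon\|F(x_0)\|$, where $\varepsilon\le1/2$, and obtain three results.

1. Given one matrix of $\mathcal A$, a deterministic method needs at most $1+2^{\lceil10\kappa\rceil}\lceil\log_9(1/\varepsilon)\rceil$ function values, whatever the dimension (Theorem 3.2). A local version holds under Clarke's condition (Theorem 3.3).

2. For $\kappa\ge20$ and sufficiently large $n$, every deterministic method needs more than $\frac14e^{\kappa/2}\ln(1/\varepsilon)$ rounds, even with many Jacobian evaluations in each round (Theorem 4.3). The dimension required is exponential in $\kappa$.

3. A randomized method needs, in expectation, $O(\kappa^4\log(1/\varepsilon))$ function and Jacobian evaluations, or $O(n\kappa^4\log(1/\varepsilon))$ function values alone (Theorem 5.2).

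Thus, for deterministic methods, passing from strong monotonicity to Clarke regularity changes the dimension-free cost per digit from $O(\kappa)$ to $e^{\Theta(\kappa)}$. Evaluating Jacobians at random points brings it back to a polynomial.

Several ingredients are borrowed. Our deterministic method is a truncated form of the classical method of continuity; nested iterations of this kind were used for monotone equations by Gaponenko [7]. The lower bound combines the Krylov argument of Nemirovsky [14] with the poor behavior of complex symmetric systems written in real form [6]. Hiding derivatives at the query points is an idea of Jordan et al. [8] and Tian and So [20]. They showed that deterministic methods have no dimension-free bound for finding approximate stationary points of Lipschitz functions. For our equations such a bound exists, and we find the order of its exponent. The randomized method adapts the techniques of [23, 5, 10]; see [9] for related work on linear convergence.

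Section 2 contains the assumption and the deterministic method, and Section 3 its convergence analysis. The lower bound is proved in Section 4. Section 5 treats randomized methods, and Section 6 lists what remains open.

## 2 Assumption and Algorithm

We use the Euclidean and spectral norms, and write $\mathbb B$ for the closed unit ball of $n\times n$ matrices. A nonempty compact convex set $\mathcal A$ of matrices is called *$(L,\mu)$-regular*, where $0<\mu\le L$, if
$$\mu\|d\|\le\|Ad\|\le L\|d\|,\qquad\forall A\in\mathcal A,\ d\in\mathbb R^n .$$
Its condition number is $\kappa:=L/\mu$. If $\eta<\mu$, then $\mathcal A+\eta\mathbb B$ is $(L+\eta,\mu-\eta)$-regular.

**Assumption 2.1.** The function $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz continuous, and there is an $(L,\mu)$-regular set $\mathcal A$ such that $F'(x)\in\mathcal A$ for almost every $x$.

Apart from $L$, $\mu$ and, where stated, one of its elements, the set $\mathcal A$ is not known to the methods.

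Let $\zeta$ and $\xi$ be uniformly distributed on the unit ball and the unit sphere of $\mathbb R^n$, respectively. For $\rho>0$, put $F_\rho(x):=\mathbb E\,F(x+\rho\zeta)$. Let $\partial F$ denote Clarke's generalized Jacobian [4].

**Lemma 2.2.** *Under Assumption 2.1, $F_\rho$ is continuously differentiable, $\|F_\rho(x)-F(x)\|\le L\rho$, and*
$$F_\rho'(x)=\mathbb E\,F'(x+\rho\zeta)=\frac n{2\rho}\,\mathbb E\big[(F(x+\rho\xi)-F(x-\rho\xi))\xi^\top\big]\in\mathcal A. \tag{2.1}$$
*Moreover, $\partial F(x)\subseteq\mathcal A$ for all $x$, and for all $x,y$ there is $A\in\mathcal A$ with*
$$F(x)-F(y)=A(x-y). \tag{2.2}$$

*Proof.* The function $F$ is $L$-Lipschitz, which gives the bound on $F_\rho-F$. The first equality in (2.1) expresses $F_\rho'$ as the convolution of a bounded function with an integrable one, so $F'_\rho$ is continuous. The second equality is the divergence theorem, and the inclusion follows from convexity.

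Integrating $F_\rho'$ along a segment and letting $\rho\to0$ gives (2.2). If $F$ is differentiable at $x$, then (2.1) and $n\mathbb E\,\xi\xi^\top=I$ give $F'_\rho(x)\to F'(x)$. Hence $F'(x)\in\mathcal A$ wherever it exists, and so $\partial F\subseteq\mathcal A$. □

The next lemma joins two functions without enlarging the set of Jacobians by much. We use it in both Section 3 and Section 4.

**Lemma 2.4** below should be read together with the following convention: a ball is closed and has positive radius.

**Lemma 2.3.** *Let $\mathcal A$ be $(L,\mu)$-regular, and let $G_1,G_2$ be Lipschitz functions on a ball $U$ with center $p$ and radius $\rho$. Suppose that $G_1(p)=G_2(p)$ and that both Jacobians lie in $\mathcal A$ almost everywhere. Then, for every $\eta>0$, there is a Lipschitz function $G$ on $U$ that equals $G_1$ near $p$, equals $G_2$ on the boundary of $U$, and satisfies $G'\in\mathcal A+\eta\mathbb B$ almost everywhere.*

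*Proof.* Let $\chi(x):=\min\{1,\frac\eta{2L}\ln(\rho/\|x-p\|)\}$, with $\chi(p):=1$, and let $G:=\chi G_1+(1-\chi)G_2$. Almost everywhere,
$$G'=\chi G_1'+(1-\chi)G_2'+(G_1-G_2)\nabla\chi^\top .$$
The first two terms sum to an element of $\mathcal A$. The last has norm at most $\eta$, because $\|G_1(x)-G_2(x)\|\le2L\|x-p\|$ and $\|\nabla\chi(x)\|\le\eta/(2L\|x-p\|)$. □

**Lemma 2.4.** *Under Assumption 2.1, for all $B\in\mathcal A$, $s\in[0,1]$ and $x,y\in\mathbb R^n$,*
$$\|(1-s)B(x-y)+s(F(x)-F(y))\|\ge\mu\|x-y\|.$$

*Proof.* By (2.2), the vector on the left is $[(1-s)B+sA](x-y)$ for some $A\in\mathcal A$, and $\mathcal A$ is convex. □

We now state the method. For integers $k,j\ge0$, let
$$k_j:=2^j\lfloor k/2^j\rfloor ,$$
which is $k$ with its last $j$ binary digits set to zero.

**Algorithm 2.5.** Choose $x_0\in\mathbb R^n$, a nonsingular matrix $B$ and an integer $m\ge1$. Let $k=0$.

**Step 1.** Evaluate $F(x_k)$ and compute $p_k:=x_k-B^{-1}F(x_k)$.

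**Step 2.** Set
$$x_{k+1}:=\frac1m\sum_{j=0}^{m-1}p_{k_j}. \tag{2.3}$$
Increase $k$ by one and return to Step 1.

**Remark 2.6.** Each iteration uses one function value, and only the $m$ vectors in (2.3) are kept. For $m=1$ this is the chord method. For $B=I$ no matrix is stored or factorized.

## 3 Global and Q-linear Convergence

Until Theorem 3.3, we suppose that Assumption 2.1 holds, that $B\in\mathcal A$ and that $m\ge10\kappa$.

Let $G(x):=F(x)-Bx$, which is $2L$-Lipschitz. For $0\le l\le m$ and $k\ge0$, define
$$R_{l,k}(x):=Bx+\frac lm\,G(x)+\frac1m\sum_{j=l}^{m-1}G(x_{k_j}).$$
Then $R_{m,k}=F$. Since $Bp_k=-G(x_k)$, the iteration (2.3) says that $R_{0,k}(x_{k+1})=0$. Lemma 2.4 with $s=l/m$ gives
$$\|R_{l,k}(x)-R_{l,k}(y)\|\ge\mu\|x-y\|. \tag{3.1}$$

The following lemma shows that each block of $2^l$ iterations approximately solves the equation $R_{l,k}(x)=0$.

**Lemma 3.1.** *Let $0\le l\le m$, let $2^l$ divide $k$, and put $r:=\|R_{l,k}(x_k)\|$. Then*
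$$\|R_{l,k}(x_{k+2^l})\|\le\frac r9\qquad\text{and}\qquad\|x_i-x_k\|\le\frac{2r}\mu\quad(k\le i\le k+2^l).$$

*Proof.* We use induction on $l$. For $l=0$, both claims follow from $R_{0,k}(x_{k+1})=0$ and (3.1).

Let $l\ge1$, $h:=2^{l-1}$ and $q\in\{k,k+h\}$. Then $q_{l-1}=q$, and $q_j=k_j$ for $j\ge l$. Therefore
$$R_{l,k}(x)=R_{l-1,q}(x)+\frac1m\big(G(x)-G(x_q)\big). \tag{3.2}$$
In particular, $r_q:=\|R_{l,k}(x_q)\|$ equals $\|R_{l-1,q}(x_q)\|$. The induction hypothesis gives $\|R_{l-1,q}(x_{q+h})\|\le r_q/9$. By (3.1),
$$\|x_{q+h}-x_q\|\le\frac{10\,r_q}{9\mu}. \tag{3.3}$$
Substituting these two bounds into (3.2) and using $m\ge10\kappa$, we get
$$\|R_{l,k}(x_{q+h})\|\le\frac{r_q}9+\frac{2L}m\cdot\frac{10\,r_q}{9\mu}\le\frac{r_q}3 .$$
Applying this with $q=k$ and then with $q=k+h$ proves the first claim.

For $i\le k+h$, the second claim is the induction hypothesis. For $i>k+h$, the induction hypothesis, (3.3) and $r_{k+h}\le r/3$ give
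$$\|x_i-x_k\|\le\frac{10\,r}{9\mu}+\frac{2r}{3\mu}\le\frac{2r}\mu .$$
□

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $\{x_k\}$ be generated by Algorithm 2.5 with $B\in\mathcal A$ and $m\ge10\kappa$. Then $F$ has a unique zero $x^*$, and for all $i,k\ge0$,*
$$\|F(x_{(i+1)2^m})\|\le\frac19\|F(x_{i2^m})\|,\qquad\|x_k-x^*\|\le\frac3\mu\,9^{-\lfloor k/2^m\rfloor}\|F(x_0)\|. \tag{3.4}$$
*If $q$ is an integer with $9^q\ge2\kappa$, then the sequence $\{x_{iq2^m}\}_{i\ge0}$ converges to $x^*$ Q-linearly with ratio at most $1/2$.*

*Proof.* Lemma 3.1 with $l=m$ gives the first inequality in (3.4). It also gives
$$\|x_k-x_{i2^m}\|\le\frac2\mu\,9^{-i}\|F(x_0)\|,\qquad i2^m\le k\le(i+1)2^m .$$
Hence $\{x_k\}$ is a Cauchy sequence, and its limit $x^*$ is a zero of $F$. By (2.2),
$$\mu\|x-x^*\|\le\|F(x)\|\le L\|x-x^*\|,\qquad\forall x.$$
This yields uniqueness, the second inequality in (3.4), and the last assertion. □

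We next turn to the local result. If $F$ is Lipschitz near $x^*$ and all elements of $\partial F(x^*)$ are nonsingular, then $\partial F(x^*)$ is itself a regular set. It may therefore be taken as $\mathcal A_0$ below.

**Theorem 3.3.** *Let $F$ be Lipschitz continuous near a zero $x^*$. Suppose that $\partial F(x^*)$ is contained in an $(L_0,\mu_0)$-regular set $\mathcal A_0$, and let $m>10L_0/\mu_0$. Then there are $\eta>0$ and a neighborhood $W$ of $x^*$ with the following property. For every $x_0\in W$ and every $B\in\mathcal A_0+\eta\mathbb B$, the iterates of Algorithm 2.5 satisfy the estimates of Theorem 3.2 with $L=L_0+2\eta$ and $\mu=\mu_0-2\eta$. Every $B\in\partial F(x_0)$ is admissible.*

*Proof.* Choose $\eta$ so that $\mu>0$ and $m\ge10L/\mu$. By upper semicontinuity, $\partial F(x)\subseteq\mathcal A_0+\eta\mathbb B$ on a ball $U$ centered at $x^*$.

Fix $V\in\mathcal A_0$. Apply Lemma 2.3 on $U$ with $G_1=F$ and $G_2(x)=V(x-x^*)$, and extend the result by $G_2$ outside $U$. This gives a function $\tilde F$ that satisfies Assumption 2.1 with $\mathcal A=\mathcal A_0+2\eta\mathbb B$, and that equals $F$ on a smaller ball $U'$ centered at $x^*$.

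By (3.4), the iterates for $\tilde F$ satisfy $\|x_k-x^*\|\le3\kappa\|x_0-x^*\|$. If $x_0$ is close enough to $x^*$, they all lie in $U'$, and hence coincide with the iterates for $F$. □

**Remark 3.4.** The choice $B=I$ is admissible in two important cases.

(i) Under the hypotheses of [24], the elements of $\partial F(x^*)$ are positive semidefinite and nonsingular. Hence $\mathcal A_0=\operatorname{conv}(\partial F(x^*)\cup\{I\})$ is regular. We do not use [24, Lemma 3.7], which infers local strong monotonicity from these hypotheses; a plane rotation by a right angle shows that this inference fails.

(ii) Let $F(x)=\min\{x,H(x)\}$, where $H$ is continuously differentiable and $Q:=H'(x^*)$ is a P-matrix. We may take
$$\mathcal A_0=\{I-D+DQ:\ D\text{ diagonal},\ 0\le D_{ii}\le1\}.$$
Each determinant here is a convex combination of $1$ and principal minors of $Q$, so it is positive. Functions of this form are tested in [24], but they need not be monotone. For $H(x)=Qx$ with $Q=\left(\begin{smallmatrix}1&3\\-3&1\end{smallmatrix}\right)$, the Jacobian of $F$ on the negative quadrant is $\left(\begin{smallmatrix}1&3\\0&1\end{smallmatrix}\right)$, which is not positive semidefinite.

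**Remark 3.5.** In the setting of Theorem 3.2, $\kappa$ need not be known. Start with $m=1$. Whenever a block of $2^m$ iterations fails to reduce the residual by the factor $9$, discard the block and increase $m$ by one. The discarded blocks cost fewer than $2^{\lceil10\kappa\rceil}$ evaluations in total.

## 4 A Lower Bound for Deterministic Methods

We consider deterministic methods that work in rounds. In each round, the method selects finitely many points as an arbitrary function of the earlier answers. For each selected point $x$, it receives $F(x)$ and the whole set $\partial F(x)$. The method is told $L$, $\mu$ and the fact that $I\in\mathcal A$. Its output is counted as a query, and the initial point is $x_0=0$.

In this section we fix $\kappa\ge20$, $\varepsilon\in(0,1/2]$ and a positive integer
$$T\le\tfrac14e^{\kappa/2}\ln(1/\varepsilon), \tag{4.1}$$
and we put $a:=3/\kappa\le0.15$.

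**Lemma 4.1.** *Let $t_j:=\cos(\pi j/(16T))$ for $0\le j\le16T$. Every real polynomial $p$ of degree at most $T$ with $p(0)=1$ satisfies*
$$\max_j|p(t_j+\mathrm ia)|\ge\tfrac32\varepsilon .$$

*Proof.* Put $q(t):=p(t+\mathrm ia)$ and $M:=\max_{[-1,1]}|q|$. The function $\ln|p|$ is subharmonic and has logarithmic growth. Also $|p(t-\mathrm ia)|=|p(t+\mathrm ia)|$ for real $t$. The Poisson inequality for the strip $|\operatorname{Im}z|<a$ therefore gives
$$0=\ln|p(0)|\le\int_{\mathbb R}\ln|q(t)|\,\omega(t)\,dt,\qquad\omega(t):=\frac1{2a\cosh(bt)},\quad b:=\frac\pi{2a}=\frac{\pi\kappa}6 .$$
Here $\omega$ is a probability density. By Bernstein's growth inequality [2], $|q(t)|\le M(2|t|)^T$ for $|t|\ge1$. Since $\omega(t)\le a^{-1}e^{-b|t|}$, and $\ln(2t)\le\ln2+t-1$ for $t\ge1$, we obtain
$$-\ln M\le T\int_{|t|>1}\ln(2|t|)\,\omega(t)\,dt\le T\,\frac4\pi\Big(\ln2+\frac1b\Big)e^{-b}\le Te^{-\kappa/2}.$$
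The last step uses $\kappa\ge20$. By (4.1), $M\ge\varepsilon^{1/4}$.

The trigonometric polynomial $q(\cos\theta)$ has derivative at most $TM$ in modulus, by Bernstein's derivative inequality [2]. Every $\theta\in[0,\pi]$ is within $\pi/(32T)$ of a multiple of $\pi/(16T)$. Hence
$$\max_j|q(t_j)|\ge(1-\pi/32)M\ge0.9\,\varepsilon^{1/4}\ge\tfrac32\varepsilon,$$
where the last step uses $\varepsilon\le1/2$. □

**Lemma 4.2.** *Let $K:=32T+2$ and $E_j:=\operatorname{span}\{e_1,\dots,e_j\}\subseteq\mathbb R^K$. There is a real normal $K\times K$ matrix $H$, whose eigenvalues have the form $t\pm\mathrm ia$ with $t\in[-1,1]$, such that*
$$HE_j\subseteq E_{j+1}\quad(j\le T),\qquad\|Hy-e_1\|\ge\tfrac32\varepsilon\quad(y\in E_T). \tag{4.2}$$

*Proof.* The expression $\sum_j\nu_j|p(t_j+\mathrm ia)|^2$ is convex in $p$ and linear in the probability vector $\nu$. By Lemma 4.1 and the minimax theorem, there is one $\nu$ for which it is at least $(3\varepsilon/2)^2$ for every $p$ allowed in Lemma 4.1.

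Let $H$ be block diagonal with blocks $\left(\begin{smallmatrix}t_j&-a\\a&t_j\end{smallmatrix}\right)$, and let $c$ be the unit vector with blocks $(\sqrt{\nu_j},0)^\top$. Then, for all such $p$,
$$\|p(H)c\|^2=\sum_j\nu_j|p(t_j+\mathrm ia)|^2\ge(3\varepsilon/2)^2. \tag{4.3}$$
Since $H$ is invertible, (4.3) shows that the vectors $H^jc$, $0\le j\le T$, are linearly independent. Orthonormalize them in this order, extend them to an orthonormal basis, and write $H$ in that basis.

Then $c=e_1$, and the first part of (4.2) holds. For $y\in E_T$, we have $e_1-Hy=p(H)c$ for a real polynomial $p$ of degree at most $T$ with $p(0)=1$. So the second part follows from (4.3). □

A linear equation built from $H$ would be solved after one Jacobian evaluation, or after one round of finite differences. We now add a nonlinear perturbation that defeats both.

**Theorem 4.3.** *Let $\kappa\ge20$, $0<\varepsilon\le1/2$, and let $T$ satisfy (4.1). Let $N\ge1$ and*
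$$n\ge10^4\,T\kappa^2\varepsilon^{-2}\ln(N+1). \tag{4.4}$$
*For every deterministic method that makes at most $N$ queries in at most $T$ rounds, there is a function $F:\mathbb R^n\to\mathbb R^n$ such that:*

*(i) Assumption 2.1 holds with $L=6/5$, $\mu=L/\kappa$ and $I\in\mathcal A$;*

*(ii) near each query point, $F$ is affine with Jacobian $I$;*

*(iii) $\|F(x)\|>\varepsilon\|F(0)\|$ at every query point $x$.*

*Proof.* Take $H$ and $K$ from Lemma 4.2, and put $\tau:=a\varepsilon/20$. We construct orthonormal vectors $u_1,\dots,u_K\in\mathbb R^n$ and $(\tau/\sqrt K)$-Lipschitz functions $\psi_1,\dots,\psi_K:\mathbb R^n\to\mathbb R$ that vanish at $0$. With $U:=(u_1,\dots,u_K)$ and $\psi:=(\psi_1,\dots,\psi_K)^\top$, we then define
$$\Phi(x):=U^\top x-\psi(x),\qquad F_0(x):=x+U\big[(H-I)\Phi(x)-e_1\big]. \tag{4.5}$$

**Step 1: hiding one direction.** Let $X\subset\mathbb R^n$ have at most $N+1$ points, including $0$, and suppose that $u_1,\dots,u_{j-1}$ have been chosen. We claim that there is a unit vector $u_j$ orthogonal to them with
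$$|\langle u_j,x-y\rangle|\le\frac\tau{\sqrt K}\|x-y\|,\qquad\forall x,y\in X. \tag{4.6}$$
In $\mathbb R^d$, a spherical cap $\{u:\langle u,e\rangle\ge s\}$ with $\|e\|=1$ has normalized measure at most $e^{-ds^2/2}$ [1, Lemma 2.2]. So a uniformly random unit vector in the orthogonal complement violates (4.6) with probability at most
$$N(N+1)\exp\Big(-\frac{(n-K)\tau^2}{2K}\Big).$$
This is less than $1$, by (4.4) and $K\le34T$, which proves the claim.

By (4.6) and McShane's theorem [13], the restriction of $\langle u_j,\cdot\rangle$ to $X$ extends to a $(\tau/\sqrt K)$-Lipschitz function $\psi_j$ on $\mathbb R^n$. With this choice, $\Phi_j=0$ on $X$.

**Step 2: answering the queries.** Choose any unit vector $u_1$, and let $\psi_1:=0$. When the method has selected the points of round $t$, let $X_t$ consist of $0$ and all points selected so far. Choose $u_{t+1}$ and $\psi_{t+1}$ by Step 1 with $X=X_t$. After the last round, choose all remaining pairs by Step 1, with $X$ consisting of $0$ and all query points.

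Whatever the later choices are, this rule ensures that
$$\Phi(x)\in E_t,\qquad\forall x\in X_t. \tag{4.7}$$
By (4.2), the bracket in (4.5) then lies in $E_{t+1}$. So $F_0(x)$ is determined by the choices made up to round $t$. We answer the query $x$ with the value $F_0(x)$ and the set $\{I\}$. Note that $F_0(0)=-u_1$, so $\|F_0(0)\|=1$.

**Step 3: regularity.** Put $\bar A:=I+U(H-I)U^\top$, and let $\mathcal S$ be the segment from $I$ to $\bar A$. The matrices in $\mathcal S$ are normal. Their eigenvalues are $1$ or lie on a segment from $1$ to a point $z=t\pm\mathrm ia$ with $|t|\le1$. The line through $1$ and $z$ is at distance
$$\frac a{|z-1|}\ge\frac a{\sqrt{4+a^2}}$$
from the origin. Hence $\mathcal S$ is $(1.02,\,0.49a)$-regular. It follows that
$$\mathcal A:=\mathcal S+\frac a{12}\mathbb B$$
is $(6/5,\,2a/5)$-regular, with condition number $3/a=\kappa$.

We can write $F_0(x)=\bar Ax-u_1-U(H-I)\psi(x)$. The map $\psi$ is $\tau$-Lipschitz and $\|H-I\|\le2.01$. Therefore
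$$F_0'\in\mathcal S+\frac a{18}\mathbb B\quad\text{almost everywhere.}$$

Choose disjoint balls centered at the points $p$ of the final set $X$. On each ball, apply Lemma 2.3 with the set $\mathcal S+\frac a{18}\mathbb B$ and with
$$G_1(x)=F_0(p)+x-p,\qquad G_2=F_0,\qquad\eta=a/36.$$
Let $F$ be the resulting function on these balls, and let $F=F_0$ elsewhere. Then (i) and (ii) hold, and $F=F_0$ on $X$. Thus the answers given in Step 2 are the true answers for $F$.

**Step 4: the residual.** Suppose that a query point $x$ satisfies $\|F(x)\|\le\varepsilon$. By (2.2),
$$\|x\|\le\frac{\|F(x)-F(0)\|}{2a/5}\le\frac{15}{4a},$$
so that $\|\psi(x)\|\le\tau\|x\|\le3\varepsilon/16$. By (4.5),
$$U^\top F(x)=H\Phi(x)-e_1+\psi(x).$$
From (4.7) and (4.2) we get $\|F(x)\|\ge3\varepsilon/2-3\varepsilon/16>\varepsilon$. This contradiction proves (iii). □

Let $\mathcal N(\kappa,\varepsilon)$ be the least number of sequential queries that suffices, in every dimension, for a deterministic method to reach $\|F(x)\|\le\varepsilon\|F(x_0)\|$ under Assumption 2.1.

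**Corollary 4.4.** *For $\kappa\ge20$ and $0<\varepsilon\le1/2$,*
$$\tfrac14e^{\kappa/2}\ln(1/\varepsilon)<\mathcal N(\kappa,\varepsilon)\le1+2^{\lceil10\kappa\rceil}\lceil\log_9(1/\varepsilon)\rceil .$$

*Proof.* For the lower bound, apply Theorem 4.3 with $N=T$ and with $T$ as large as (4.1) allows. For the upper bound, take any $B\in\partial F(x_0)$ and apply Theorem 3.2. □

## 5 Randomized Methods

The function in Theorem 4.3 misleads the method only at points that can be predicted. We now show that random points remove the exponential cost.

Given $y$, a unit vector $v$ and $\rho>0$, consider the two estimators
$$w=F'(y+\rho\zeta)^\top v,\qquad\sigma:=L, \tag{5.1}$$
$$w=\frac n{2\rho}\langle v,F(y+\rho\xi)-F(y-\rho\xi)\rangle\,\xi,\qquad\sigma:=\sqrt{2n}\,L. \tag{5.2}$$
The derivative in (5.1) exists almost surely. Both estimators satisfy
$$\mathbb E\,w=F_\rho'(y)^\top v,\qquad\mathbb E\|w\|^2\le\sigma^2. \tag{5.3}$$
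The equality is (2.1), and the bound is clear for (5.1). For (5.2), note that $\langle v,F(y+\rho\xi)-F(y-\rho\xi)\rangle/(2\rho)$ is an odd $L$-Lipschitz function of $\xi$. For $n\ge2$, the Poincaré inequality on the sphere bounds its second moment by $L^2/(n-1)$, and $n^2/(n-1)\le2n$. The case $n=1$ is immediate.

**Algorithm 5.1.** Choose $x_0$ and one of the two estimators. Put $M:=\lceil4\sigma^2/\mu^2\rceil$ and $\alpha:=1/(\sigma\sqrt M)$. Let $k=0$.

**Step 1.** Let $r:=\|F(x_k)\|$, and stop if $r=0$. Set
$$v:=F(x_k)/r,\qquad\delta:=\mu r/(4L^2),\qquad\rho:=\delta/(8\kappa),\qquad g_1:=0.$$

**Step 2.** For $i=1,\dots,M$, draw $s_i$ uniformly from $[0,1]$, and compute a fresh estimate $w_i$ at $y=x_k-s_i\delta g_i$. Let $g_{i+1}$ be the projection of $g_i+\alpha w_i$ onto the unit ball.

**Step 3.** Draw $j$ uniformly from $\{1,\dots,M\}$ and put $z:=x_k-\delta g_j$. Set $x_{k+1}:=z$ if $\|F(z)\|\le r$, and $x_{k+1}:=x_k$ otherwise. Increase $k$ by one and return to Step 1.

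Step 2 is the online gradient technique of [5], applied to the scalar function $\langle v,F\rangle$.

**Theorem 5.2.** *Under Assumption 2.1, the iterates of Algorithm 5.1 satisfy*
$$\mathbb E\big[\|F(x_{k+1})\|^2\,\big|\,x_k\big]\le\Big(1-\frac1{16\kappa^2}\Big)\|F(x_k)\|^2. \tag{5.4}$$
*For $\varepsilon\le1/2$, the expected number of evaluations needed to reach $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ is $O(\kappa^4\log(1/\varepsilon))$ with (5.1), and $O(n\kappa^4\log(1/\varepsilon))$ with (5.2).*

*Proof.* All expectations are conditional on $x_k$. The set $\{A^\top v:A\in\mathcal A\}$ is compact and convex, and its elements have norm at least $\mu$. Let $g^*$ be its shortest element divided by its norm. Then
$$\langle A^\top v,g^*\rangle\ge\mu,\qquad\forall A\in\mathcal A.$$
By (5.3) and (2.1), $\mathbb E\langle w_i,g^*\rangle\ge\mu$.

Since projection is nonexpansive,
$$\|g_{i+1}-g^*\|^2\le\|g_i-g^*\|^2+2\alpha\langle w_i,g_i-g^*\rangle+\alpha^2\|w_i\|^2 .$$
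Summing over $i$ and taking expectations, we obtain
$$\frac1M\sum_{i=1}^M\mathbb E\langle w_i,g_i\rangle\ge\mu-\frac\sigma{\sqrt M}\ge\frac\mu2 .$$
By (5.3), averaging over $s_i$ gives
$$\delta\,\mathbb E[\langle w_i,g_i\rangle\mid g_i]=\langle v,F_\rho(x_k)-F_\rho(x_k-\delta g_i)\rangle .$$
Together with $\|F_\rho-F\|\le L\rho$, this yields
$$\mathbb E\langle v,F(z)-F(x_k)\rangle\le-\frac{\delta\mu}2+2L\rho=-\frac{\delta\mu}4 .$$
Consequently,
$$\mathbb E\|F(z)\|^2\le r^2-\frac{r\delta\mu}2+L^2\delta^2=\Big(1-\frac1{16\kappa^2}\Big)r^2 .$$
As $\|F(x_{k+1})\|\le\|F(z)\|$, this proves (5.4).

By Markov's inequality, the target has not been reached after $k$ iterations with probability at most $\varepsilon^{-2}e^{-k/(16\kappa^2)}$. So the expected number of iterations is $O(\kappa^2\log(1/\varepsilon))$, and each one uses $O(M)$ evaluations. □

**Corollary 5.3.** *Let $n$ be sufficiently large, and consider equations that satisfy Assumption 2.1 with $\kappa=\ln n$. A randomized method halves the residual with $O(\ln^4n)$ function and Jacobian evaluations in expectation. A deterministic method that makes at most $\exp(n^{1/3})$ such evaluations needs more than $\sqrt n/6$ rounds in the worst case.*

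*Proof.* Apply Theorem 5.2, and apply Theorem 4.3 with $\varepsilon=1/2$, $T=\lfloor\sqrt n/6\rfloor$ and $N=\lfloor\exp(n^{1/3})\rfloor$. □

Randomization also provides the matrix needed by Algorithm 2.5 from function values alone.

**Proposition 5.4.** *There is an absolute constant $C$ with the following property. Let Assumption 2.1 hold, and let $\gamma\in(0,1)$, $\rho>0$ and $M\ge C\kappa^2(n+\ln(1/\gamma))$. For independent copies $\xi_1,\dots,\xi_M$ of $\xi$, put*
$$B:=\frac n{2\rho M}\sum_{i=1}^M\big(F(x_0+\rho\xi_i)-F(x_0-\rho\xi_i)\big)\xi_i^\top .$$
*With probability at least $1-\gamma$, Algorithm 2.5 with this $B$ and $m=\lceil30\kappa\rceil$ reduces the residual by the factor $9$ in every block of $2^m$ iterations.*

*Proof.* By (2.1), $\mathbb E\,B\in\mathcal A$. For unit vectors $u$ and $v$, the number $v^\top Bu$ is the mean of $M$ independent copies of the product of
$$\sqrt n\,\langle\xi,u\rangle\qquad\text{and}\qquad\frac{\sqrt n}{2\rho}\langle v,F(x_0+\rho\xi)-F(x_0-\rho\xi)\rangle .$$
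Both factors are odd Lipschitz functions of $\xi$. By concentration on the sphere, their sub-Gaussian norms are $O(1)$ and $O(L)$, respectively. Their product thus has sub-exponential norm $O(L)$, and Bernstein's inequality gives
$$\mathbb P\big(|v^\top(B-\mathbb E\,B)u|>\mu/4\big)\le2e^{-cM/\kappa^2}$$
for an absolute constant $c>0$; see [22, Chapters 2 and 5].

Let $u$ and $v$ range over a $1/4$-net of the sphere with at most $9^n$ points. A union bound shows that $\|B-\mathbb E\,B\|\le\mu/2$ with probability at least $1-\gamma$. In that event, Theorem 3.2 applies to $\mathcal A+\frac\mu2\mathbb B$, whose condition number is $2\kappa+1\le3\kappa$. □

Thus, for fixed $\kappa$ and $\gamma$, a total of $O(n+\log(1/\varepsilon))$ function values suffices, with no element of $\mathcal A$ given in advance.

## 6 Conclusions

We have shown that linear convergence at a rate independent of the dimension needs neither monotonicity nor semismoothness. It is enough that the Jacobians lie in a convex set of nonsingular matrices and that one of these matrices is available. For deterministic methods, the worst-case dimension-free cost per digit is $e^{\Theta(\kappa)}$. With randomized Jacobian evaluations, it is polynomial in $\kappa$.

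These are worst-case bounds, and we report no numerical experiments. For monotone equations, the classical methods remain preferable to Algorithm 2.5. Three questions are left open. First, the lower bound needs a dimension exponential in $\kappa$, so it does not exclude a deterministic method whose cost is polynomial in both $n$ and $\kappa$. Second, the constant in the exponent is only located between $1/2$ and $10\ln2$. Third, we do not know whether the power $\kappa^4$ in Theorem 5.2 is optimal. For general background on continuation and chord methods, and on the oracle model, we refer to [16] and [15], respectively.

## References

[1] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997, pp. 1–58.

[2] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[3] F.H. Clarke, On the inverse function theorem, *Pacific J. Math.* 64 (1976) 97–102.

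[4] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] A. Cutkosky, H. Mehta and F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, in *Proc. ICML*, 2023, pp. 6643–6670.

[6] R.W. Freund, Conjugate gradient-type methods for linear systems with complex symmetric coefficient matrices, *SIAM J. Sci. Statist. Comput.* 13 (1992) 425–448.

[7] Yu.L. Gaponenko, The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator, *USSR Comput. Math. Math. Phys.* 26 (1986).

[8] M. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, Deterministic nonsmooth nonconvex optimization, in *Proc. COLT*, 2023, pp. 4570–4597.

[9] S. Kong and A.S. Lewis, Lipschitz minimization and the Goldstein modulus, arXiv:2405.12655, 2024.

[10] G. Kornowski and O. Shamir, An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization, arXiv:2307.04504, 2023.

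[11] B. Kummer, Newton's method for non-differentiable functions, in *Advances in Mathematical Optimization*, Akademie-Verlag, Berlin, 1988, pp. 114–125.

[12] Q. Li and D.-H. Li, A class of derivative-free methods for large-scale nonlinear monotone equations, *IMA J. Numer. Anal.* 31 (2011) 1625–1635.

[13] E.J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* 40 (1934) 837–842.

[14] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

[15] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[17] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Program.* 58 (1993) 353–367.

[18] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht, 1998, pp. 355–369.

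[19] H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946, 2026.

[20] L. Tian and A.M.-C. So, No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians, *Math. Program.* 208 (2024) 51–74.

[21] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.* 60 (1995) 237–252.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[23] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, in *Proc. ICML*, 2020.

[24] W. Zhou and D.-H. Li, On the Q-linear convergence rate of a class of methods for monotone nonlinear equations, *Pac. J. Optim.* 14 (2018) 723–737.
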